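# The Pickup and Delivery Traveling Salesman Problem with LIFO Loading Has No Polynomial-Time Approximation Scheme on a Line Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Traveling Salesman Problem with Pickup and Delivery and LIFO Loading* (TSPPDL), one uncapacitated vehicle carries loads between given pairs of locations and keeps them in a stack. Its route consists of nested palindromes. When all locations lie on a line, the two extreme kinds of route are tractable: the best single palindrome can be approximated arbitrarily well, and the best route carrying one load at a time can be found exactly. We ask whether the general problem on a line also has an approximation scheme. We show that it is NP-hard to approximate within a factor $1+\varepsilon_0$, for some constant $\varepsilon_0>0$. The difficulty comes from the ratio $\rho$ between the longest and the shortest pickup-to-delivery distance among the $n$ requests. Hardness holds already when $\rho\le n^\delta$, for any fixed $\delta>0$, whereas a $(1+\varepsilon)$-approximate route on a line can be computed in time $(n/\varepsilon)^{O(\rho^2/\varepsilon^5)}$.

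Keywords: traveling salesman problem, pickup and delivery, LIFO, approximation scheme, inapproximability.

## 1 Introduction

An instance of the *Traveling Salesman Problem with Pickup and Delivery and LIFO Loading* (TSPPDL) lists a depot and a set of requests, each asking for a load to be moved from one location to another. One seeks a shortest closed route for a vehicle that stores its loads in a stack, so that only the top load can be delivered. We study the case in which all locations lie on a line, as they do for a rear-loaded vehicle working along one aisle or one rail.

Our question comes from an observation of Cordeau, Iori, Laporte and Salazar González [10]. They classify routes by their number of *PD arcs*, the arcs that lead from a pickup directly to a delivery. With one PD arc the route is a palindrome, and with one PD arc per request every load travels alone. Both cases reduce to a traveling salesman problem (TSP), and every other route is made of nested palindromes. On a line, the first case is a rectilinear TSP in the plane, to which the approximation scheme of Arora [2] applies. The second was solved in polynomial time by Atallah and Kosaraju [5]. Does an approximation scheme survive when palindromes may be nested?

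Work on the TSPPDL, which goes back to Ladany and Mehrez [17], has been mostly computational. Exact algorithms were given by Carrabs et al. [8] and Cordeau et al. [10], and a variable neighborhood search by Carrabs et al. [9]. Tu et al. [20] based a heuristic on the representation of routes by trees. Approximability has been studied for related problems: Alfandari and Toulouse [1] treat separate pickup and delivery tours coupled by several stacks, and Zhao and Xiao [21] treat capacitated routing without a loading rule. In general metrics the TSPPDL inherits the inapproximability of the TSP, but this argument fails in fixed dimension. We know of no published result that decides whether it has an approximation scheme on a line or in the plane.

We prove that it has none on a line unless P = NP (Theorem 1). This also settles the Euclidean and rectilinear planes. The hard instances mix long and short requests, and this is unavoidable: on a line there is an approximation scheme whenever the request lengths are within a constant factor of each other (Theorem 2).

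The reduction uses one long palindrome that offers many binary choices of equal cost. Each choice provides a free ride for short requests either during the pickup phase or during the delivery phase, and so couples two distant parts of the line. A palindrome of linear length can provide such couplings along a bounded number of order-preserving matchings. We therefore need hard satisfiability instances with that structure. Having no published reference for them, we derive them as a tool from the PCP theorem and the monotone expanders of Bourgain and Yehudayoff [7]. The connection between order-preserving matchings and stacks is well known in graph layout (see Dujmović et al. [12]).

Section 2 defines the problem and describes its routes. Section 3 constructs the satisfiability instances, and Section 4 reduces them to the TSPPDL on a line. The approximation scheme is given in Section 5, and conclusions follow in Section 6.

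## 2 Problem Description

As in [10], request $i\in\{1,\dots,n\}$ has a pickup node $i$ and a delivery node $n+i$, and the route runs from node $0$ to node $2n+1$. Each node $v$ has a rational position $a_v$, with $a_0=a_{2n+1}=0$, and arc $(u,v)$ costs $|a_u-a_v|$. Several nodes may share a position. A route is feasible if it visits every node once and each load is on top of the stack when it is delivered. The stack has unlimited capacity.

The *length* of request $i$ is $|a_i-a_{n+i}|$. The *spread* $\rho$ is the ratio of the largest length to the smallest, and is infinite if some length is zero.

Three operations preserve feasibility:

a) deleting a request, which does not increase the cost;

b) adding a copy of a request directly above it in the stack, which does not change the cost;

c) inserting a feasible closed route for other requests at a moment when the vehicle passes its starting position, which adds at most the cost of that route.

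### 2.1 Palindromes as paths in the plane

A feasible route defines a forest on the requests [20], in which the parent of a request is the one directly below it in the stack. The leaves correspond to the PD arcs. We call $(i,j)$ a *link* if $j$ is the only child of $i$.

Represent request $i$ by the point $\pi_i=(-a_i,a_{n+i})$. All distances in the plane are rectilinear. A link $(i,j)$ accounts for the two arcs $(i,j)$ and $(n+j,n+i)$, whose total cost is exactly $\|\pi_i-\pi_j\|_1$. The links partition the requests into paths, some possibly consisting of one request. We call these paths the *palindromes* of the route.

**Proposition 1.** A feasible route with $\ell$ PD arcs has at most $2\ell-1$ palindromes, and hence at least $n-2\ell+1$ links.

**Proof.** Each palindrome ends at a leaf or at a request with two or more children. A forest with $\ell$ leaves has at most $\ell-1$ nodes of the second kind. □

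## 3 Monotone Formulas

All formulas are in conjunctive normal form, and no clause contains a variable twice. An *occurrence* is a pair formed by a variable and a clause containing it. Once variables and clauses are numbered, a *chain* is a set of occurrences that can be listed so that both numbers strictly increase. A formula is *$t$-monotone* if it is given with such numberings and with a partition of its occurrences into $t$ chains. This section shows that such formulas are hard for a constant $t$.

### 3.1 Known results

We use four published results.

**(F1) The PCP theorem [3, 4].** For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

**(F2) Proofs of proximity [6, 11].** For every $\delta>0$ there is a constant $q_0$ with the following property. From a Boolean circuit one can compute in polynomial time a list of checks, whose number is a power of two. Each check is a Boolean function of $q_0$ bits taken from the input of the circuit and from an auxiliary string of polynomial length. If the circuit accepts the input, some auxiliary string passes all checks. If the input differs from every accepted input in at least a fraction $\delta$ of its bits, every auxiliary string fails at least half of the checks.

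**(F3) Good codes [16].** For some $\delta_0>0$ and every $K$, one can construct in polynomial time a binary linear code of dimension $K$ and length $O(K)$ whose distinct words differ in at least a fraction $\delta_0$ of their bits.

**(F4) Monotone expanders [7].** There are constants $d_0$ and $c_0>0$ such that, for every $\nu$, one can construct in time polynomial in $\nu$ strictly increasing partial maps $\psi_1,\dots,\psi_{d_0}$ from $\{0,\dots,\nu-1\}$ to itself with
$$\Big|\bigcup_i\psi_i(S)\Big|\ge(1+c_0)|S|\qquad\text{whenever } |S|\le\nu/2.$$
(The finitely many small values of $\nu$ are covered by using one map for each pair of elements.)

### 3.2 Shift systems

Let $R=\mathbb Z_{\nu_1}\times\dots\times\mathbb Z_{\nu_s}$, where $\mathbb Z_\nu=\{0,\dots,\nu-1\}$. A *shift* is a map $\tau:R\to R$ of the form
$$\tau(r)_l=r_l+\alpha_l(r_1,\dots,r_{l-1})\pmod{\nu_l}\qquad(l=1,\dots,s),\tag{1}$$
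with arbitrary functions $\alpha_l$ taking values in $\mathbb Z_{\nu_l}$. Every shift is a bijection.

A *system of width $K$* has $q$ *queries* $(T_i,\tau_i)$, where $\tau_i$ is a shift and $T_i$ names a *table*. Several queries may name the same table. Each table has a specified set of *visible* coordinates. A *filling* gives each table $T$ a word $T(r)\in\{0,1\}^K$ for every $r\in R$, and this word may depend only on the coordinates of $r$ visible to $T$. For every $r\in R$ there is one *test*, applied to the words $T_i(\tau_i(r))$. We use two kinds of systems:

a) in a *word system*, test $r$ is a circuit with at most $K$ gates, inputs not counted;

b) in a *bit system*, test $r$ reads one position $j_i(r)$ of the $i$-th word, for each $i$, and applies a Boolean function to these $q$ bits.

The *gap* of a system is the smallest fraction of tests failed by a filling. A transformation is *faithful* if it keeps a zero gap equal to zero and multiplies every gap by at least some $\kappa>0$, where $\kappa$ and the new values of $s$ and $q$ depend only on the old $s$ and $q$. Hidden constants in this section may depend on $s$ and $q$.

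The next two propositions follow the pattern of query aggregation and proof composition in [3, 4], arranged so that all queries remain shifts. The first stores each bit as a leading coefficient that can be read from many translates of a line, an idea that goes back to Reed [19].

**Proposition 2.** Let $m,d$ be positive integers with $\binom{m+d-1}{d}\ge K$, and let $M=(4d^2)^m$. A bit system of width $K$ can be faithfully transformed into a word system of width $O(d^3)$ with $2dM^{q+1}|R|$ tests, in time polynomial in the latter number.

**Proof.** A *cell* consists of a table, values for its visible coordinates, and a position in the word. If a test reads a cell several times, we may assume that it uses only the first reading.

Choose a prime $p$ with $2d<p\le4d$, and distinct vectors $u^1,\dots,u^K\in\mathbb Z_{\ge0}^m$ whose entries sum to $d$. Over $\mathbb F_p$, the polynomial
$$g_j(X)=\prod_{l=1}^m\ \prod_{h=0}^{u^j_l-1}\frac{dX_l-h(X_1+\dots+X_m)}{d\,(u^j_l-h)}$$
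is homogeneous of degree $d$. It equals $1$ at $u^j$. It vanishes at every other chosen vector, since such a vector is smaller than $u^j$ in some entry. For a word $y$, put $G_y=\sum_jy_jg_j$. By homogeneity, for every $X$,
$$\text{the coefficient of }\sigma^d\text{ in }G_y(X+\sigma u^j)\text{ is }y_j.\tag{2}$$

Identify each $\xi\in\mathbb Z_M$ with its vector of $m$ digits in base $4d^2$. In particular, each $u^j$ is an element of $\mathbb Z_M$. Call $\xi$ *safe for $j$* if $\xi_l+(2d-1)u^j_l<4d^2$ for all $l$. In that case the sums $\xi+\sigma u^j$ with $0\le\sigma<2d$ involve no carry. The fraction of unsafe elements is at most $(2d-1)d/(4d^2)<1/2$.

*Construction.* Append to $r$ the coordinates $b_1,\dots,b_q\in\mathbb Z_M$, then $\sigma\in\mathbb Z_{2d}$, and then $\xi\in\mathbb Z_M$. Write $\xi^i=\xi+b_i$. Each table $T$ is replaced by a table $T'$ that holds an element of $\mathbb F_p$ and sees the old visible coordinates and the last coordinate. Query $i$ reads $T_i'$ at
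$$\big(\tau_i(r),\,b_1,\dots,b_q,\,\sigma,\ \xi^i+\sigma u^{j_i(r)}\big),$$
which is a shift. One further table $Q$ sees every coordinate except $\sigma$ and is read with the identity shift. It holds $q$ univariate polynomials $f_1,\dots,f_q$ of degree at most $d$. Field elements are written in binary and read modulo $p$.

The new test passes if some $\xi^i$ is unsafe for $j_i(r)$. Otherwise it requires that:

1. the coefficients of degree $d$ of $f_1,\dots,f_q$ are bits that pass the old test $r$;
2. $f_i(\sigma)$ equals the answer to query $i$, for every $i$.

This takes $O(d^3)$ gates, and we pad all words to that width.

*Zero gap.* Given a filling that passes all old tests, let $T'$ hold $G_{T(r)}(\xi)$, and let $Q$ hold the restrictions of the relevant polynomials to the queried lines. By (2), all new tests pass.

*Positive gap.* Take any new filling. For a cell with position $j$ and an element $\xi$ safe for $j$, consider the $2d$ values that the corresponding new table holds at $\xi+\sigma u^j$. Choose, by a fixed rule, a polynomial of degree at most $d$ agreeing with as many of them as possible. The *decoded bit* is its coefficient of degree $d$ if that is $0$ or $1$, and is $0$ otherwise. Drawing a uniform safe $\xi$ independently for every cell gives a random filling $Y$ of the old system.

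Fix $r$. The elements $\xi^1,\dots,\xi^q$ are independent and uniform, so all are safe with probability at least $2^{-q}$. Given this event, their decoded bits fail test $r$ with the same probability as $Y$ does.

Suppose they fail. Either condition 1 fails for every $\sigma$, or some $f_i$ differs from the polynomial chosen on its line. In the second case these two polynomials disagree at $d$ or more of the $2d$ arguments. The chosen polynomial is at least as close to the table as $f_i$, so $f_i$ disagrees with the table at $d/2$ or more arguments. Condition 2 then fails for at least a quarter of the values of $\sigma$. The new gap is therefore at least $2^{-q-2}$ times the old one. □

**Proposition 3.** A word system of width $K\ge2$ can be faithfully transformed in polynomial time into a bit system of width $K^{O(1)}$ with $K^{O(1)}|R|$ tests.

**Proof.** For each $r$, build a circuit of size $K^{O(1)}$ that accepts $q$ blocks exactly when they encode, under (F3), words passing test $r$. Apply (F2) with $\delta=\delta_0/(2q)$, repeating lists so that all have the same length. Append a coordinate $\omega$ that selects a check.

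The old tables now hold blocks. A new table, which sees $r$ but not $\omega$, holds the auxiliary strings. Test $(r,\omega)$ performs check $\omega$ of circuit $r$. For this it suffices to have $q_0$ copies of each old query and $q_0$ identity queries to the new table. Encoding a filling that passes all old tests shows that a zero gap is preserved.

Conversely, decode each block of a new filling to a nearest codeword by a fixed rule. This gives an old filling. Suppose it fails test $r$. Then every input accepted by circuit $r$ has, in some block, a codeword other than the decoded one. That codeword differs from the actual block in at least a fraction $\delta_0/2$ of its bits. Hence at least half of the tests $(r,\omega)$ fail. □

### 3.3 From systems to formulas

It remains to enforce visibility by clauses. We use the expander replacement of Papadimitriou and Yannakakis [18], together with the product orders of Dvir and Wigderson [13].

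**Proposition 4.** There are constants $t\ge2$ and $\gamma>0$ for which the following is NP-hard. Given a $t$-monotone formula with $N$ variables and clauses in total, distinguish the case where it is satisfiable from the case where every assignment violates at least $\gamma N$ clauses.

**Proof.** A formula of size $N_0$ from (F1) is a bit system with $s=1$ and $q=3$. The coordinate selects a clause, and a single table with no visible coordinate holds the assignment.

Given a bit system of width $K\ge2$, let $m\ge2$ be the least integer with $m^{m-1}\ge K$, and let $d=m^2$. Then $\binom{m+d-1}{d}\ge m^{m-1}$, $m=O(\log K)$ and $M=K^{O(1)}$. Propositions 2 and 3 thus reduce the width to $(\log 2K)^{O(1)}$ in polynomial time. Doing this twice gives width $K=(\log\log N_0)^{O(1)}$.

Now apply Proposition 2 once more, with $d=1$ and $m=K$. Here $M=4^K=N_0^{o(1)}$. We obtain a word system of polynomial size in which $s$, $q$ and the width, again denoted by $K$, are absolute constants. Its gap is zero in the first case of (F1), and at least a constant $\gamma_1>0$ in the second.

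*The formula.* Create a variable $v(T,h,r)$ for each table $T$, position $h$ and $r\in R$. Express each test by at most $2^{qK}$ clauses. For each $T$ and $h$, each coordinate $l$ invisible to $T$, and each map $\psi$ given by (F4) on $\mathbb Z_{\nu_l}$, add two clauses expressing
$$v(T,h,r)=v\big(T,h,(r_1,\dots,\psi(r_l),\dots,r_s)\big)\tag{3}$$
whenever $\psi(r_l)$ is defined and differs from $r_l$. Then $N=O(|R|)$, and a filling that passes all tests satisfies the formula.

*Monotonicity.* The variables and clauses fall into a bounded number of families, each with at most one member for each $r$. Number them family by family, and lexicographically by $r$ within a family. Between two families, every occurrence joins the clause of index $r$ to the variable of index $f(r)$. Here $f$ is the identity, one of the maps in (3), or one of the $q$ shifts. Maps of the first two kinds are strictly increasing.

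For a shift, split $R$ into $2^s$ classes according to which sums in (1) wrap around. If $r<r'$ lie in one class and first differ in coordinate $l$, their images first differ in coordinate $l$, in the same order. The shift is thus strictly increasing on each class. A bounded number of chains therefore covers all occurrences.

*Violated clauses.* Suppose an assignment violates $\eta|R|$ clauses. Fix $T$, $h$ and an invisible coordinate $l$. On each line of $R$ in direction $l$, if $S$ is the set on which the minority value is taken, at least $c_0|S|$ equations (3) fail. Redrawing coordinate $l$ of a uniform $r$ thus changes $v(T,h,r)$ with probability at most $2\eta/c_0$. Redrawing all invisible coordinates changes it with probability at most $2s\eta/c_0$.

Consequently, substituting suitable fixed values for the invisible coordinates alters $v(T,h,\cdot)$ on at most a fraction $2s\eta/c_0$ of $R$. Doing so for all $T$ and $h$ produces a filling. Since shifts are bijections, it fails at most a fraction $\eta(1+2sqK/c_0)$ of the tests. In the second case of (F1) this fraction is at least $\gamma_1$, so $\eta$ is bounded below by a positive constant. □

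## 4 Inapproximability on a Line

We now turn a formula from Proposition 4 into an instance of the TSPPDL.

### 4.1 Preprocessing

Replace each variable $v$ by copies $v_1,\dots,v_t$, using $v_i$ for its occurrence in chain $i$. Add the *implications* $\neg v_i\vee v_{i+1}$, with cyclic indices. Satisfiability is preserved. A variable whose copies disagree violates an implication and lies in at most $t$ original clauses. In the second case of Proposition 4, every assignment therefore violates at least $\gamma N/t$ clauses of the new formula.

For $i=1,\dots,t$, *variable track* $i$ contains the copies $v_i$, and *clause track* $i$ contains the implications $\neg v_i\vee v_{i+1}$. The *rank* of each of these is the number of $v$. Clause track $t+1$ contains the original clauses, ranked by their numbers. The occurrences between any variable track and any clause track form a single chain.

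From now on, "variable" refers to a copy. Its occurrence in an original clause, if there is one, has *type 1*. Its two occurrences in implications have opposite signs. We give them *types 2 and 3* in such a way that types 1 and 3 have the same sign.

### 4.2 Long requests

Let $W=16(N+1)$ and $e_i=8+(i-1)(W+8)$. A variable or clause of rank $k$ in track $i$ has *base* $\beta=e_i+16k-8$. For $i\le t$ and $j\le t+1$, *box* $(i,j)$ is the square $[e_i,e_i+W]\times[e_j,e_j+W]$.

An occurrence of type $o$ of variable $v$ in clause $C$ is represented by a *switch*. It consists of the following six points, translated by $(\beta_v,\beta_C)$:
$$A=(0,0),\quad E=(o,4-o),\quad U=E+(3,1),\quad V=E+(1,3),\quad F=E+(4,4),\quad B=(8,8).$$
A switch can be traversed in the *variable order* $A,E,U,V,F,B$ or in the *clause order* $A,E,V,U,F,B$. In both orders every step has length 4.

The switches in a box increase in both coordinates. Join the lower left corner of the box, its switches and its upper right corner by steps $(4,0)$ and $(0,4)$. We call the result the *strand* of the box. Connect the strands by axis-parallel steps of length 4, as follows.

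1. After box $(i,j)$ with $j\le t$, go up one step, left to $x=e_i$, and up one step into box $(i,j+1)$.
2. After box $(i,t+1)$ with $i<t$, go right one step, down to $y=8$, and right one step into box $(i+1,1)$.
3. After the last box, go right one step, down to $y=4$, and left to $(8,4)$.

This gives a *curve* from $(8,8)$ to $(8,4)$ through $L=O(N)$ distinct points. For each of its points $(x,y)$, create a *long request* from position $-x$ to position $y$. Every long request crosses the depot and has length at least 12.

### 4.3 Short requests

The variable order makes two steps of width 3, and the clause order makes two steps of height 3. Table 1 lists their projections.

Table 1: Projections of the steps of a switch, relative to the bases

| Type | $EU$ and $VF$ on the $x$-axis | $EV$ and $UF$ on the $y$-axis |
|---|---|---|
| 1 | $[1,4]$, $[2,5]$ | $[3,6]$, $[4,7]$ |
| 2 | $[2,5]$, $[3,6]$ | $[2,5]$, $[3,6]$ |
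| 3 | $[3,6]$, $[4,7]$ | $[1,4]$, $[2,5]$ |

We select some of these intervals as *slots*. On the $x$-axis, each variable $v$ has the slot $\beta_v+[3,6]$, and also $\beta_v+[2,5]$ if it has an occurrence of type 1. On the $y$-axis, an original clause $C$ has the slot $\beta_C+[3,6]$, and an implication $C$ has the slot $\beta_C+[2,5]$.

By Table 1, the slot of a clause is a projection of each switch of that clause. A variable slot is a projection of exactly two switches: the type 2 switch of the variable and one switch of the opposite sign. A variable thus behaves like the AND vertex of Hearn and Demaine [15].

For each variable slot $[x,x+3]$, create a *short request* from $-x$ to $-x-3$. For each clause slot $[y,y+3]$, create one from $y+3$ to $y$. The nodes of the short requests occupy distinct integer positions. This completes the instance.

Two points of the curve are called *neighbors* if their distance is 4.

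**Proposition 5.** The curve has the following properties.

a) Any two of its points are at distance at least 4.

b) In a switch, $A$ and $B$ have exactly two neighbors each. The pairs of neighbors involving $E,U,V$ or $F$ are $AE$, $EU$, $EV$, $UV$, $UF$, $VF$ and $FB$.

c) If the $x$-interval spanned by two neighbors contains a variable slot, they form the pair $EU$ or $VF$ of one of the two switches of that slot. If their $y$-interval contains a clause slot, they form the pair $EV$ or $UF$ of a switch of that clause.

**Proof.** Along a strand, $x+y$ increases by 4 at every step, except between $U$ and $V$, where it is unchanged. The distance between two points is at least the difference of their values of $x+y$. The points of a switch are at distance at least 8 from the boundary of their box. All points other than $E,U,V,F$ lie in $4\mathbb Z^2$. These facts give a) and b).

Every slot contains $\beta+4$ in its interior, where $\beta$ is its base. Two neighbors in $4\mathbb Z^2$ span no interval with a multiple of 4 in its interior. A switch projects into $\beta+[0,8]$ on each axis, so it meets only the slots of its own variable and clause. The pairs $AE$ and $FB$ project into $\beta+[0,3]$ and $\beta+[5,8]$. Among the remaining projections, only those of Table 1 have length at least 3. This gives c). □

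### 4.4 Assignments and routes

**Proposition 6.** If the formula is satisfiable, there is a feasible route of cost $4L+24$.

**Proof.** Fix a satisfying assignment. Traverse a switch in the clause order if its literal is true, and in the variable order otherwise. Pick up the long requests along the curve and deliver them in reverse. The links cost $4(L-1)$, the PD arc costs 12, and the two depot arcs cost 8 each.

Every clause has a true literal, so some arc between two deliveries goes from $y+3$ to $y$, where $[y,y+3]$ is its slot. One of the two switches of a variable slot $[x,x+3]$ has a false literal, so some arc between two pickups goes from $-x$ to $-x-3$. Insert the two nodes of each short request consecutively into such an arc. The route remains feasible and its cost is unchanged. □

For the converse we must consider all routes, however their palindromes are nested.

**Proposition 7.** If there is a feasible route of cost $4L+\Delta$, some assignment violates at most $9\Delta+1$ clauses of the preprocessed formula.

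**Proof.** Delete the short requests to obtain a *reduced route*. Each of its $2L+1$ arcs corresponds to a *segment* of the given route. By Proposition 5a), the two segments of a link have total length at least 4. Call the link and its segments *tight* if equality holds. The vehicle never changes direction within a tight segment.

*Most segments are tight.* Let the reduced route have $\ell$ PD arcs and $\lambda$ links, of which $\theta$ are tight. All lengths are integers, each PD arc costs at least 12, and $\lambda\ge L-2\ell$ by Proposition 1. Hence
$$4L+\Delta\ \ge\ 4\lambda+(\lambda-\theta)+12\ell\ \ge\ 4L+4\ell+(\lambda-\theta).$$
It follows that
$$L-\theta\ \le\ 2\ell+(\lambda-\theta)\ \le\ \Delta.\tag{4}$$
The segments that are not tight therefore number at most $2\Delta+1$, and their total length is $4L+\Delta-4\theta\le5\Delta$. A segment of length $h$ visits at most $h+1$ integer positions. Call a slot *good* if both nodes of its request lie on tight segments. Then at most $7\Delta+1$ slots are not good.

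*Good slots are served by switches.* Suppose the two nodes of a good slot lay on different segments. By the LIFO rule, the first long node between them is a pickup and the last is a delivery. The short pickup then lies on a tight segment joining two long pickups, so its position is negative. The short delivery lies on a tight segment joining two long deliveries, so its position is positive. This is impossible, because no short request crosses the depot.

Both nodes thus lie on one tight segment. The slot is then contained in the corresponding projection of a tight link, and Proposition 5c) applies to that link.

*Most switches follow one of the two orders.* The tight links form a graph of maximum degree 2 on the curve. By (4), at most $2\Delta$ points have smaller degree. Call a switch *regular* if all six of its points have degree 2. At most $2\Delta$ switches are not regular.

In a regular switch, $AE$ and $FB$ are tight links by Proposition 5b). Each of $E$ and $F$ then has exactly one tight link to $\{U,V\}$. Since $U$ and $V$ have degree 2, the pair $UV$ is a tight link, and the other two are either $EU,VF$ or $EV,UF$. The switch is thus in exactly one of the two orders, up to reversal.

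*The assignment.* For each variable, make its type 2 literal true exactly when its type 2 switch is regular and in the clause order. Attach to each clause its slot, its switches, and the variable slots of its switches of types 1 and 3. Every slot and every switch is attached to only one clause. Hence, for all but at most $9\Delta+1$ clauses, all attached slots are good and all attached switches are regular.

Consider such a clause. Since its slot is good, one of its switches $S$ is in the clause order. If $S$ has type 2, its literal is true by definition. Otherwise the variable slot of $S$ is good and is not served by a link of $S$. It is therefore served by $EU$ or $VF$ in the type 2 switch of the same variable. The type 2 literal is then false, so the literal of $S$ is true. In both cases the clause is satisfied. □

**Theorem 1.** There is a constant $\varepsilon_0>0$ such that it is NP-hard to approximate the optimal cost of the uncapacitated TSPPDL on a line within a factor $1+\varepsilon_0$. For every fixed $\delta>0$, this holds for instances with integer positions of absolute value $O(n)$ and spread at most $n^\delta$.

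**Proof.** In the first case of Proposition 4, the optimal cost is at most $4L+24$. In the second it is at least $4L+(\gamma N/t-1)/9$. Since $L=O(N)$, the ratio of these bounds exceeds a constant $1+\varepsilon_0>1$ for all large $N$, and smaller formulas can be decided directly.

All positions are $O(N)$ in absolute value and all lengths are at least 3, so $\rho=O(N)$. Add copies of one request until $n\ge\max\{N,\rho^{1/\delta}\}$. This takes polynomial time and changes neither the spread nor the optimal cost. □

## 5 An Approximation Scheme for Bounded Spread

We first approximate routes with few PD arcs. We then show that such routes suffice on a short interval, and finally cut the line into short intervals. Throughout, $n\ge2$, $1/\varepsilon$ is a positive integer, and running times count arithmetic operations.

### 5.1 Routes with few PD arcs

We use the structure theorem of Arora [2, Theorem 2]. Consider points rounded to a grid of side $\Lambda$, and a randomly shifted recursive dissection of the grid into squares. Each side of each square carries $O(\varepsilon^{-1}\log\Lambda)$ portals. A path is *light* if it crosses each side of each square $O(1/\varepsilon)$ times, always at portals. A path through some of the points can be made light, keeping its ends and its points, with an expected increase of at most $\varepsilon$ times its length.

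Arora states this for an optimal Euclidean tour. His proof adds only pieces of dissection lines and charges their expected length to the crossings with grid lines. It therefore gives the statement above for any path and for rectilinear length.

**Proposition 8.** On a line, let $z_k$ be the least cost of a feasible route with at most $k$ PD arcs. A feasible route of cost $(1+O(\varepsilon))z_k$ can be found in time $(n/\varepsilon)^{O(k/\varepsilon)}$.

**Proof.** A route of cost $z_k$ has fewer than $2k$ palindromes. Guess the first and last request of each, and the order in which their nodes are visited. There are $n^{O(k)}$ guesses, and the correct one determines all arcs outside the links.

Now take any family of paths in the plane that join the guessed pairs of points and together visit all the $\pi_i$. Substitute these paths for the palindromes, and delete repeated requests. The result is a feasible route. Its cost is at most that of the guessed arcs plus the total length of the paths. It therefore suffices to find a nearly shortest such family.

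The points lie in a square whose side $w_0$ is the range of the positions, and $w_0\le z_k$. The case $w_0=0$ is trivial. Otherwise, rounding to a grid of mesh $\varepsilon w_0/n$ causes an error of $O(\varepsilon z_k)$ and gives $\Lambda=O(n/\varepsilon)$. Apply the structure theorem to each path separately, with the same random dissection. By linearity of expectation, some shift admits light paths of total length at most $1+\varepsilon$ times the minimum. We try all $O(\Lambda^2)$ shifts.

For a given shift, shortest light paths are found by Arora's dynamic program, with the crossings recorded separately for each path. A state of a square lists, for each path, the portals at which it crosses the boundary, in order. Together with the known ends of the paths, this determines the ends of all pieces inside the square. The value of the state is the least total length of such pieces visiting all points of the square.

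If the square contains at most one distinct point, the pieces are straight, except that one may detour through that point. Otherwise we enumerate, for each path, its sequence of crossings of the four subsquares, and add their values. There are $(\varepsilon^{-1}\log\Lambda)^{O(k/\varepsilon)}$ states and combinations per square, which gives the stated time. □

**Proposition 9.** Suppose all positions lie in an interval of length $w$. If some feasible route has cost $z$ and $\ell$ PD arcs, then some feasible route with one PD arc has cost at most $z+O(w\sqrt\ell)$.

**Proof.** The palindromes are fewer than $2\ell$ paths of total length at most $z$, and they cover all the $\pi_i$. Their ends lie in a square of side $w$. Sweeping this square in $\lceil\sqrt\ell\rceil$ strips, as in Few [14], gives a cycle of length $O(w\sqrt\ell)$ through all the ends.

Add the cycle to the paths. All points of odd degree lie on the cycle, so doubling alternate portions between them makes the graph Eulerian. Shortcutting an Euler tour gives a path through all the $\pi_i$ of length at most $z+O(w\sqrt\ell)$. Use this path as a single palindrome. The PD arc and the two depot arcs add at most $3w$. □

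### 5.2 Decomposition of the line

**Theorem 2.** For the uncapacitated TSPPDL on a line with finite spread $\rho$, a feasible route of cost at most $1+\varepsilon$ times the optimum can be found in time $(n/\varepsilon)^{O(\rho^2/\varepsilon^5)}$.

**Proof.** Scale the positions so that all lengths lie in $[1,\rho]$, and let $w=2\rho/\varepsilon$. View an optimal route, of cost $z^*$, as a continuous walk.

*Cutting.* For $h\in\{0,\dots,1/\varepsilon-1\}$, the points of $2\rho h+w\mathbb Z$ cut the line into *windows* of length $w$. Around each cut point $c$, take the *buffer* $[c-\rho,c+\rho]$. As $h$ varies, the buffers tile the line. For some $h$, the optimal walk thus has length at most $\varepsilon z^*$ inside the buffers. We try every $h$.

Each request lies within a window or a buffer, and we assign it to one such interval. Intersect all intervals with the smallest interval $H$ containing all positions. Merge consecutive windows that received no request. Discard empty intervals and buffers without requests. This leaves $O(n)$ intervals.

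For each interval $J$, form a subproblem with its assigned requests, a depot at the point of $J$ nearest to $0$, and a dummy request of length zero at each end of $J$. Map every point of the optimal walk to the nearest point of $J$. Since the walk covers $H$, this yields a feasible solution of the subproblem. Its cost is at most the length of the walk inside $J$. For the right $h$, the optimal costs of the subproblems therefore sum to at most $(1+\varepsilon)z^*$.

*Solving.* A subproblem with only dummy requests is solved by one round trip. Any other subproblem lies in an interval of length at most $w$. Suppose its optimal route has cost $z$ and $\ell$ PD arcs. Then $z\ge\ell-2$, since every request other than the dummies has length at least 1.

Let $k$ be a sufficiently large constant multiple of $\lceil w^2/\varepsilon^2\rceil$. If $\ell\le k$, then $z_k=z$. If $\ell>k$, the error term in Proposition 9 is at most $\varepsilon(\ell-2)\le\varepsilon z$, so $z_k\le(1+\varepsilon)z$. In both cases Proposition 8 returns a route of cost $(1+O(\varepsilon))z$. The exponent of its running time is $O(k/\varepsilon)=O(\rho^2/\varepsilon^5)$.

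*Joining.* Starting from the empty route at $0$, insert the routes of the windows in order of distance from $0$. The depot of each is either $0$ or an end of a window already inserted, which the vehicle visits because of the dummy requests. The resulting walk covers $H$, so the routes of the buffers can be inserted as well. Deleting the dummies leaves a feasible route of cost $(1+O(\varepsilon))z^*$. Dividing $\varepsilon$ by a constant completes the proof. □

## 6 Conclusions

On a line, the two extreme route structures identified in [10] are tractable, but the TSPPDL has no polynomial-time approximation scheme unless P = NP. The simplest mixture of the two already causes this, since the routes of Proposition 6 consist of one palindrome into which direct trips are inserted. Under the same assumption, every lower bound computable in polynomial time falls short of the optimum by a fixed factor on some collinear instances.

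Bounded spread restores an approximation scheme on a line. For spread $n^{o(1)}$ and fixed $\varepsilon$, Theorem 2 runs in time $2^{n^{o(1)}}$. The polynomial spread in Theorem 1 is therefore necessary unless NP has subexponential algorithms. The constant $\varepsilon_0$ is very small, and we have not estimated it. We leave open whether the TSPPDL on a line, with unrestricted spread, can be approximated within some constant factor.
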